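# Coarse Aggregated Feedback Caps the Near-Optimality Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

For Gaussian process bandits with averaged rewards, Zhang, Tsuchida and Ong (2022) give a regret bound $\tilde O(N^{-1/(d+2)})$, where $N$ is the budget and $d$ the near-optimality dimension. Their queried cells shrink to points, which privacy and hardware limits may forbid. We determine the minimax regret, up to logarithmic factors, when every queried window in $[0,1]^D$ has volume at least $v$. Their rate is optimal, and it remains attainable only while $v\lesssim N^{-D/(d+2)}$. For fixed $v$ the optimal rate is $N^{-1/(2D+2+\min\{d,k\})}$, where $k=D$ for axis-parallel boxes, $k=1$ for convex windows and $k=0$ for arbitrary windows. Choosing windows adaptively improves the exponent exactly when $d<k$. The lower bounds use zero-mean Gaussian priors that satisfy the original assumptions.

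## 1 Introduction

An agent wants to locate the maximum of a function on $[0,1]^D$ from $N$ noisy measurements. With point measurements, the difficulty is governed by the *near-optimality dimension* $d$: at accuracy $\delta$, about $\delta^{-d}$ cells of side $\delta$ remain candidates. Tree search spends about $\delta^{-2}$ measurements on each and has regret $\tilde O(N^{-1/(d+2)})$ (Munos 2014).

Zhang, Tsuchida and Ong (2022) obtain the same rate when a measurement is an average over a cell, using an algorithm called GPOO. Their argument needs ever smaller cells, so that an average eventually behaves like a point value. We ask whether the rate can be improved, and what replaces it when the averages must stay coarse.

A large window dilutes the signal of each cell, but it may also test many cells at once. How many depends on its shape. For a fixed minimum volume, the optimal regret is $\tilde\Theta(N^{-1/\kappa})$ with the following values of $\kappa$. The first row is the usual rate, shown for comparison.

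| Windows | Adaptive | Fixed in advance |
|---|---|---|
| No minimum volume | $d+2$ | $D+2$ |
| Axis-parallel boxes | $2D+2+d$ | $3D+2$ |
| Products of $k$ convex sets | $2D+2+\min\{d,k\}$ | $2D+2+k$ |
| Convex sets | $2D+2+\min\{d,1\}$ | $2D+3$ |
| Arbitrary sets | $2D+2$ | $2D+2$ |

With convex windows, for example, the class with $d=1$ is as hard as the class of all Lipschitz functions, and no tree search beats the exponent of a random design.

Our **contributions** are (i) an elimination algorithm that shares each query among many candidate cells (§3), (ii) matching lower bounds under Gaussian priors, jointly in the budget and the minimum volume (§4), and (iii) the exact condition under which adaptivity improves the exponent (§4).

## 2 Formulation and Preliminaries

### 2.1 Motivation

**Minimum volume.** Census querying is one of the applications proposed for GPOO. A census office typically releases an average only if it covers enough respondents. For a uniformly spread population, this is a lower limit on the volume of the queried region.

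**Window shape.** The query language determines the shapes. Range conditions on single attributes give boxes, linear inequalities give convex sets, and unrestricted lists give arbitrary sets. Inequalities that combine attributes only within a group give products of convex sets.

### 2.2 Problem setting

Let $\mathcal X=[0,1]^D$ and $0\le v\le 3^{-D}$, and write $|W|$ for volume.

**Definition 1 (Windows).** The family $\mathcal W_0$ consists of all Borel sets $W\subset\mathcal X$ with $|W|\ge v$ and $|W|>0$. For $1\le k\le D$, fix a partition of the coordinates into $k$ blocks, of sizes $D_1,\dots,D_k\ge1$. The family $\mathcal W_k$ consists of the members of $\mathcal W_0$ that are products of $k$ convex sets, one in each block.

Thus $\mathcal W_1$ is the family of convex windows. The family $\mathcal W_D$ consists of the boxes, and it is contained in every other family.

In round $t\le N$ the agent chooses $W_t\in\mathcal W_k$, possibly at random and using past observations. It observes

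$$r_t=\bar f(W_t)+\epsilon_t,\qquad \bar f(W)=\frac1{|W|}\int_W f,$$

where the $\epsilon_t$ are independent $\mathcal N(0,\sigma^2)$ variables and $\sigma>0$ is fixed. This is the limit of GPOO's feedback as its representative points fill the cell uniformly.

**Definition 2 (Aggregated regret).** After $N$ rounds the agent recommends a probability measure $\pi_N$ on $\mathcal X$. Its regret is $R_N=f^*-\int f\,d\pi_N$, where $f^*=\max f$.

This includes recommending a point, a cell or a set of representative points. The recommendation is not a query, so the volume limit does not apply to it.

**Definition 3 (Reward class).** Let $0<d\le D$. The class $\mathcal F(d,L)$ consists of the functions $f$ such that:

- $|f|\le L$, and $f$ is $L$-Lipschitz in the supremum norm;
- for each $r\in(0,1]$, the set $\mathcal X_r=\{f\ge f^*-r\}$ can be covered by at most $Lr^{-d}$ cubes of side $r$.

Up to constants, the second condition is the packing condition that defines the near-optimality dimension.

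### 2.3 Gaussian processes

Our lower bounds use priors that satisfy Assumptions 1 and 2 of Zhang, Tsuchida and Ong (2022), combined here.

**Assumption 1.** The function $f$ is a zero-mean Gaussian process with known kernel. For some $a,b>0$, every coordinate $i$ and every $z>0$,
$$\mathbb P\big(\sup_x|\partial_i f(x)|\ge z\big)\le ae^{-bz^2/2}.$$

Our upper bounds hold for each $f\in\mathcal F(d,L)$, and hence for any sample path in that class.

The constants $c,C>0$ may change from line to line. They depend only on $D,d,L,\sigma$ and, in lower bounds, on the failure probability $\theta$. They never depend on $N$, $v$ or the cell size.

## 3 Algorithm: Pooled Elimination

A *cell* at depth $h$ is a dyadic cube of side $\delta=2^{-h}$. We write
$$m=\max\{1,v/\delta^D\}$$
for the factor by which a smallest window dilutes one cell.

### 3.1 Small sets from large windows

A *slab* of a cube is its intersection with the region between two parallel hyperplanes.

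**Lemma 1.** Let $|f|\le L$. Suppose that $K\subset\mathcal X$ is one of the following:

(a) a box, with $k$ arbitrary;

(b) a Borel set, with $k=0$;

(c) a product of slabs $K_j\subset Q_j$, with $k\ge1$, where $Q=\prod_{j\le k} Q_j\subset\mathcal X$ is a cube and $|Q|\ge3^kv$.

Then at most $2^D$ queries produce a variable $Y(K)$ with
$$\mathbb EY(K)=\int_Kf,\qquad \mathbb EY(K)^2\le C\max\{v,|K|\}^2.$$

To turn slab integrals into local averages we use a form of filtered back-projection (see Natterer 1986).

**Lemma 2.** For each $n\ge1$ there are a Schwartz function $\Phi_n\ge0$ on $\mathbb R^n$ with $\Phi_n(0)>0$ and a real function $q_n\in L^2(\mathbb R)$ such that
$$\Phi_n(y)=\mathbb E_u\int q_n(s)\,\mathbf 1\{|u\cdot y-s|\le\tfrac12\}\,ds,$$
where $u$ is uniform on the unit sphere.

### 3.2 Three sampling designs

Let $\mathcal A$ be a set of active cells of side $\delta$. A design splits $\mathcal A$ into groups. One *trial* on a group uses at most $2^{D+1}$ queries and returns a number $Z(x)$ for the centre $x$ of every cell in that group.

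**Single cells (any $k$).** Each cell $A$ is its own group, and $Z(x)=Y(A)/\delta^D$.

**Random signs ($k=0$).** Form groups of $\lceil m\rceil$ cells, the last possibly smaller. Give the cells of a group independent uniform signs $s_x$. Let $K_+$ and $K_-$ be the unions of the cells of each sign, and set
$$Z(x)=s_x\big(Y(K_+)-Y(K_-)\big)/\delta^D.$$

**Random slabs ($1\le k<D$).** Let $\ell$ be the smallest integer power of two that is at least $\min\{1,3\delta m^{1/(D-k)}\}$. Group the cells by the dyadic cube $Q=\prod_jQ_j$ of side $\ell$ that contains them. Let $z$ be the centre of $Q$ and put $T=(\sqrt D+1)\ell$.

Independently in each block, draw a uniform unit vector $u_j$. Then draw $s_j$ uniformly from the interval of length $T$ centred at $u_j\cdot z_j$. Define
$$K=\prod_{j=1}^k\{y_j\in Q_j:|u_j\cdot y_j-s_j|\le\delta/2\},\qquad
\omega_x=\prod_{j=1}^k\frac T\delta\,q_{D_j}\!\Big(\frac{s_j-u_j\cdot x_j}\delta\Big).$$
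With $\Phi(y)=\prod_j\Phi_{D_j}(y_j)$, set
$$Z(x)=\frac{\omega_xY(K)}{S_x},\qquad S_x=\int_Q\Phi\Big(\frac{y-x}\delta\Big)dy.$$

**Lemma 3.** Let $f$ be $L$-Lipschitz with $|f|\le L$. Each design satisfies
$$|\mathbb EZ(x)-f(x)|\le(C_0-1)\delta,\qquad \mathbb EZ(x)^2\le V.$$
Here $V=C_0m^2$ for the first two designs and $V=C_0(\ell/\delta)^km^2$ for the third. The constant $C_0\ge1$ depends only on $D,L,\sigma$.

> **Algorithm 1: Pooled Elimination**
>
> **Input:** window family, $L$, $\sigma$, budget $N$, failure probability $\theta$.
>
> **Init:** $\mathcal A=\{\mathcal X\}$.
>
> For $\delta=1,\frac12,\frac14,\dots$, until the budget runs out, perform one phase:
>
> 1. Choose the available design that minimises (number of groups) $\times V$.
> 2. On each group run $B=\lceil8\log(2/(\theta\delta^{D+1}))\rceil$ batches of $\lceil4V/\delta^2\rceil$ independent trials.
> 3. Let $\hat f(x)$ be the median of the batch means of $Z(x)$.
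> 4. Keep the cells with $\hat f(x)\ge\max\hat f-(2C_0+L)\delta$. Their dyadic children form the new $\mathcal A$.
>
> **Return** the cell with the largest estimate in the last completed phase, or $\mathcal X$ if there is none.

**Remark 1 (Comparison to GPOO).** GPOO uses its tree both to track candidates and to supply windows. Algorithm 1 uses the tree only to track candidates, and its windows cut across cells. It does not need to know $d$.

## 4 Theoretical Analysis for Aggregated Regret

We first bound the cost of a phase. We then construct a prior for which no window pools cells better than our designs do. All proofs are in the supplementary materials.

Define
$$\gamma=\begin{cases}1,&k=0,\\ (d-k)/(D-k),&1\le k<d,\\ 0,&k\ge d,\end{cases}
\qquad G_d=\min\{m^\gamma,\ \delta^{-(d-k)_+}\}.$$
The gain $G_d$ is the number of candidate cells that one query can serve in the worst case. Up to logarithms, the budget needed for accuracy $\delta$ will be
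$$\Psi_d(\delta)=\delta^{-(d+2)}\,\frac{m^2}{G_d}.$$
Expanding the definitions shows that $\Psi_d$ is a maximum of three powers of $\delta$, with inverse
$$\varepsilon_d(N)=\max\left\{N^{-\frac1{d+2}},\ \Big(\frac{v^{2-\gamma}}N\Big)^{\frac1{d+2+(2-\gamma)D}},\ \Big(\frac{v^2}N\Big)^{\frac1{2D+2+\min\{d,k\}}}\right\}.\tag{1}$$
In particular,
$$\Psi_d(\delta/2)\ge4\Psi_d(\delta),\qquad \varepsilon_d(N/s)\le\sqrt s\,\varepsilon_d(N)\quad(s\ge1).\tag{2}$$

### 4.1 Upper bound

**Lemma 4.** Let $C_1\ge1$. Suppose that, for each dyadic $r\in[\delta,1]$, the active cells lie in at most $C_1r^{-d}$ dyadic cubes of side $r$. Then the phase uses at most $CC_1\Psi_d(\delta)\log(2/(\theta\delta))$ queries.

**Theorem 1.** For every $f\in\mathcal F(d,L)$ and $\theta\in(0,1)$, Algorithm 1 satisfies, with probability at least $1-\theta$,
$$R_N\le C\,\varepsilon_d\big(N/\log(2N/\theta)\big).$$

### 4.2 Lower bound

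The hard prior places oscillating bumps on a plateau. A window sees such a bump only if its boundary passes through it. We therefore want a plateau of dimension $d$ on which the bumps give little total signal to any admissible window.

**The plateau.** Let $\delta=2^{-h}$ with $h\ge5$, and let $\beta\in[0,1]$. Call a position $i\in\{4,\dots,h\}$ *free* if $\lceil\beta i\rceil>\lceil\beta(i-1)\rceil$. Let $E_\beta\subset[0,1/8]$ be the union of the dyadic intervals of length $\delta$ whose left endpoints have nonzero binary digits only in free positions.

Let $U=\prod_{i=1}^DE_{\beta_i}$, with exponents chosen as follows.

- For $k=0$, take every $\beta_i=d/D$.
- For $k\ge1$, call the first coordinate of each block *leading*. Take $\beta_i=\min\{d,k\}/k$ for the leading coordinates and $\beta_i=\gamma$ for the others.

In both cases $\sum_i\beta_i=d$. The set $U$ consists of $M\asymp\delta^{-d}$ cells $A_1,\dots,A_M$, with centres $z_1,\dots,z_M$.

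**The bumps.** For $d<D$, put $\tau=D/(D-d)$ and $\phi(u)=(1-\|u\|_2^\tau)_+^2$. For $d=D$, let $\phi$ be a smooth radial function with values in $[0,1]$, supported in the unit ball and equal to one near zero. Define
$$\psi_p(x)=\sum_{s\in\{-1,1\}^D}s_1\cdots s_D\;\phi\Big(\frac{4(x-z_p)}\delta-s\Big).$$
Each $\psi_p$ is continuously differentiable, is supported in $A_p$ and has range $[-1,1]$. It is odd about $z_p$ in each coordinate separately.

The next lemma controls the Cantor factor on all convex sets, however thin or tilted.

**Lemma 5.** For $1\le n\le D$ and convex $K\subset[0,1]^n$,
$$|E_\beta^{\,n}\cap K|\le C\delta^{n(1-\beta)}|K|^\beta.$$

It yields the main geometric estimate.

**Lemma 6.** Every $W\in\mathcal W_k$ satisfies
$$\sum_{p=1}^M\bar\psi_p(W)^2\le C\,\frac{G_d}{m^2}.$$

**The prior.** Measure distances in the supremum norm. Let $g_0$ be the convolution of
$$x\mapsto\min\{\tfrac14,\ (\tfrac14+\delta-\operatorname{dist}(x,U))_+\}$$
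with a smooth probability density supported in $[-\delta,\delta]^D$. For independent standard normal variables $\xi_0,\dots,\xi_M$, set
$$g=\xi_0g_0+\alpha\sum_{p=1}^M\xi_p\psi_p,\qquad \alpha=\frac\delta{\sqrt{\log M}},\qquad f(x)=g(x)-g(\mathbf 1-x),\tag{3}$$
where $\mathbf 1=(1,\dots,1)$. The mirror copy ensures that $f$ has a raised plateau for either sign of $\xi_0$.

**Lemma 7.** For each $\theta\in(0,1)$ there are $L$ and $\delta_0>0$, depending only on $D,d,\theta$, such that the following hold for $\delta\le\delta_0$.

(a) The prior (3) satisfies Assumption 1, with $a,b$ depending only on $D,d$.

(b) With probability at least $1-\theta/2$, we have $f\in\mathcal F(d,L)$.

**Theorem 2.** For each $\theta\in(0,1)$ there are $L,c,N_0>0$, depending only on $D,d,\sigma,\theta$, with the following property. For all $N\ge N_0$, all $v\in[0,3^{-D}]$ and every family $\mathcal W_k$, there is a prior under which every algorithm satisfies
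$$\mathbb P\Big(f\in\mathcal F(d,L)\ \text{ and }\ R_N\ge\frac{c\,\varepsilon_d(N)}{\log N}\Big)\ge1-\theta.$$
The prior satisfies Assumption 1 with $a,b$ depending only on $D,d$.

The bound for $v=0$ also holds if the agent may query the average of $f$ under any probability measure.

As usual for a minimax bound, the prior depends on $N$ while the constants describing it do not. The last assertion covers any number and placement of representative points. Hence the exponent $1/(d+2)$ in Corollary 1 of Zhang, Tsuchida and Ong (2022) cannot be improved uniformly over their assumptions.

### 4.3 The value of adaptivity

Call an algorithm *non-adaptive* if it chooses all its windows, possibly at random, before observing any reward. Such an algorithm pays for the full dimension $D$.

**Theorem 3.** Some non-adaptive algorithm satisfies the bound of Theorem 1 with $\varepsilon_D$ in place of $\varepsilon_d$.

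Conversely, for each $\theta\in(0,1)$ there are $L,c,N_0>0$ with the following property. For $N\ge N_0$ and every non-adaptive algorithm, some $f\in\mathcal F(d,L)$ gives $R_N\ge c\,\varepsilon_D(N)/\log N$ with probability at least $1-\theta$.

**Corollary 1.** Fix $\theta\in(0,1/2)$ and a sufficiently large $L$. Up to logarithmic factors, the minimax regret on $\mathcal F(d,L)$ at confidence $1-\theta$ behaves as follows.

(a) For every window family, the rate $N^{-1/(d+2)}$ is attainable if and only if $v\lesssim N^{-D/(d+2)}$.

(b) For fixed $v>0$, the adaptive rate is $N^{-1/(2D+2+\min\{d,k\})}$ and the non-adaptive rate is $N^{-1/(2D+2+k)}$. The exponents differ exactly when $d<k$.

## 5 Related Work

**Bandits with point feedback.** Rates governed by the zooming or near-optimality dimension go back to Kleinberg, Slivkins and Upfal (2008) and Bubeck et al. (2011). Bull (2015) and Wang, Balakrishnan and Singh (2018) give lower bounds of this type, and Potfer and Perchet (2026) refine the instance-dependent analysis. Scarlett, Bogunovic and Cevher (2017) prove lower bounds for functions of bounded kernel norm. The first term of (1) is therefore familiar for point queries. Our main contribution is the other two terms.

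**Aggregated feedback.** The closest successor to GPOO is the indirect query model of Zhang et al. (2024). It gives upper bounds when queries can concentrate arbitrarily near the maximiser, or when their width tends to zero. A minimum volume excludes both conditions. Ma, Garnett and Schneider (2017) search for sparse nonnegative signals with rectangular averages, single points included. Transductive linear bandits (Fiez et al. 2019) also separate measurements from recommendations and use phased elimination. Their complexity is expressed through an optimal design problem.

**Reconstruction from averages.** For non-adaptive tomography, minimax estimation rates are classical (Johnstone and Silverman 1990; Korostelev and Tsybakov 1993). The last column of our table is what that theory would lead one to expect. Fu et al. (2026) study the trade-off between noise and resolution when an image is recovered from box averages of several sizes. Our lower bounds allow the position, size and shape of each window to be chosen adaptively, and they identify the dependence on $d$.

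**Borrowed techniques.** Subtracting large queries to isolate a small set is the tracker idea of Denning, Denning and Schwartz (1979). Signed pooling comes from weighing designs (Hotelling 1944) and was used in bandits by Rejwan and Mansour (2020). Test functions that a box sees only at its corners are due to Roth (1954). Inequalities of the type in Lemma 5 underlie Oberlin's (2003) affine dimension. Summing divergences over coordinates follows Arias-Castro, Candès and Davenport (2013).

## 6 Conclusion and future work

We determined the minimax regret of bandits with aggregated feedback as a function of the budget, the minimum volume and the window family. With a fixed minimum volume, the near-optimality dimension enters the exponent only through $\min\{d,k\}$.

Our bounds differ by logarithmic factors, and we have not treated $d=0$. Another open problem is to find the best convex window when the recommendation must also obey the volume limit.

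---

# Supplementary Materials

The proofs follow the order of the statements.

## A Proofs for the upper bound

### Proof of Lemma 1

It suffices to write $\mathbf 1_K$, almost everywhere, as a signed sum of at most $2^D$ indicators of admissible windows, each of volume at most $2^D\max\{v,|K|\}$. We query each window $W$, multiply its reward by $\pm|W|$ and add. The result has the stated mean and second moment.

If $|K|=0$, take $Y(K)=0$. If $|K|\ge v$, query $K$ itself. So assume $0<|K|<v$.

For (b), choose a set $S$ of volume $v$ disjoint from $K$ and use $\mathbf 1_K=\mathbf 1_{K\cup S}-\mathbf 1_S$.

For (c), increase each number $v_j$ continuously from $|K_j|$ to $\max\{|K_j|,|Q_j|/3\}$. The product $\prod_jv_j$ starts below $v$ and ends at or above $v$. Stop when it equals $v$.

If $v_j=|K_j|$, keep the factor $K_j$. Otherwise $|K_j|<v_j\le|Q_j|/3$, so one of the two sides of $Q_j\setminus K_j$ has volume at least $v_j$. On that side, take the parallel slab $S_j$ of volume $v_j$ adjacent to $K_j$. Then
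$$\mathbf 1_{K_j}=\mathbf 1_{K_j\cup S_j}-\mathbf 1_{S_j},$$
and both sets are convex with volume in $[v_j,2v_j]$. Multiplying over the blocks gives at most $2^k$ windows with volumes in $[v,2^kv]$.

Case (a) is case (c) with $D$ blocks and $Q=\mathcal X$. The resulting windows are boxes, which belong to every family. ∎

### Proof of Lemma 2

Let $\chi\ge0$ be a nonzero smooth radial function supported in the ball of radius $1/2$. Its Fourier transform is real, so
$$\Phi_n(y)=\Big(\int\chi(\eta)e^{i\eta\cdot y}d\eta\Big)^2=\int(\chi*\chi)(\eta)e^{i\eta\cdot y}d\eta$$
is a nonnegative Schwartz function with $\Phi_n(0)>0$. In polar coordinates,
$$\Phi_n(y)=\mathbb E_u\int_{-1}^1\Lambda(\rho)e^{i\rho u\cdot y}d\rho$$
for a bounded, real, even function $\Lambda$. Define
$$q_n(s)=\int_{-1}^1\Lambda(\rho)\frac{\rho/2}{\sin(\rho/2)}e^{i\rho s}d\rho.$$
This function is real, and it lies in $L^2$ by Plancherel's theorem. The required identity follows from
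$$\int_{z-1/2}^{z+1/2}e^{i\rho s}ds=e^{i\rho z}\,\frac{\sin(\rho/2)}{\rho/2}.\qquad∎$$

### Proof of Lemma 3

In the first two designs, $\mathbb EZ(x)$ is the average of $f$ over the cell centred at $x$. For the second design this uses the independence of the signs. The bias is therefore at most $L\delta/2$. Each set passed to Lemma 1 has volume at most $2m\delta^D$, and $v\le m\delta^D$. Hence $\mathbb EZ(x)^2\le Cm^2$.

For random slabs, first note that $\ell\ge\delta$. If $\ell<1$, then $|Q|\ge3^Dm\delta^D\ge3^kv$. If $\ell=1$, then $|Q|=1\ge3^kv$. So Lemma 1(c) applies. Moreover,
$$|K|\le C\delta^k\ell^{D-k}\le Cm\delta^D.$$
Given the slabs, $Y(K)$ thus has mean $\int_Kf$ and second moment at most $C(m\delta^D)^2$.

Fix $y\in Q$. The sampling interval of $s_j$ contains every $s$ with $|u_j\cdot y_j-s|\le\delta/2$. A change of variables and Lemma 2 give
$$\mathbb E[\omega_x\mathbf 1_K(y)]=\Phi\Big(\frac{y-x}\delta\Big),\qquad
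\mathbb E\omega_x^2\le\prod_j\frac T\delta\|q_{D_j}\|_2^2\le C(\ell/\delta)^k.$$
Since $Q$ contains the cell centred at $x$, we have $S_x\ge c\delta^D$. It follows that $\mathbb EZ(x)^2\le C(\ell/\delta)^km^2$ and
$$|\mathbb EZ(x)-f(x)|\le\frac L{S_x}\int\|y-x\|_\infty\,\Phi\Big(\frac{y-x}\delta\Big)dy\le C\delta.\qquad∎$$

### Proof of Lemma 4

A design with $n$ groups uses at most $CBnV\delta^{-2}$ queries, and $B\le C\log(2/(\theta\delta))$. It suffices to find an available design with
$$nV\le CC_1\delta^{-d}m^2/G_d.$$

If $d\le k$, single cells give $n\le C_1\delta^{-d}$, and $G_d=1$.

If $k=0$, random signs give $n\le1+C_1\delta^{-d}/m\le2C_1\delta^{-d}/G_d$.

If $1\le k<d$, random slabs give
$$nV\le CC_1\ell^{-d}(\ell/\delta)^km^2=CC_1\delta^{-d}m^2(\ell/\delta)^{-(d-k)}.$$
The choice of $\ell$ ensures that $(\ell/\delta)^{d-k}\ge\min\{\delta^{-(d-k)},m^\gamma\}=G_d$. ∎

### Proof of Theorem 1

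Condition on the history before a phase. By Chebyshev's inequality, each batch mean is within $\delta$ of $\mathbb EZ(x)$ with probability at least $3/4$. By Hoeffding's inequality, the median fails to be this close with probability at most $e^{-B/8}\le\theta\delta^{D+1}/2$.

Take a union bound over at most $\delta^{-D}$ cells and over all phases. With probability at least $1-\theta$, every estimate satisfies $|\hat f(x)-f(x)|\le C_0\delta$. We work on this event.

An active cell containing a maximiser has estimate at least $f^*-(C_0+L/2)\delta$. No estimate exceeds $f^*+C_0\delta$, so that cell is kept. Consequently every point of every kept cell has value at least
$$f^*-(4C_0+2L)\delta.\tag{4}$$

The active cells of side $\delta$ therefore lie in $\mathcal X_{C\delta}$, and hence in $\mathcal X_{Cr}$ for all $r\ge\delta$. Definition 3 now gives the hypothesis of Lemma 4 with a constant $C_1$; when $Cr>1$, the hypothesis is trivial.

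By Lemma 4 and (2), the phases up to side $\delta$ cost at most $C\Psi_d(\delta)\log(2/(\theta\delta))$ in total. Put $N'=N/(C_2\log(2N/\theta))$ for a large constant $C_2$. If $\Psi_d(\delta)\le N'$, then $1/\delta\le N$, and the phase of side $\delta$ is completed.

For $N'\ge1$, the last completed phase thus has $\delta\le2\varepsilon_d(N')$. The theorem follows from (4) and (2). For $N'<1$, it follows from $R_N\le2L$. ∎

## B Proofs for the lower bounds

The definition of $E_\beta$ has between $\beta h-3$ and $\beta h+1$ free positions. At most $\beta j+1$ of them are among the first $j$ positions. This gives $M\asymp\delta^{-d}$ and shows that
$$U\text{ can be covered by }Cr^{-d}\text{ cubes of side }r,\qquad\delta\le r\le1.\tag{5}$$

### Proof of Lemma 5

We may assume that $K$ is closed and has positive volume. We use induction on $n$.

Let $n=1$. If $|K|\le\delta$, then $|K|\le\delta^{1-\beta}|K|^\beta$. Otherwise choose $j$ with $2^{-j-1}<|K|\le2^{-j}$. Two dyadic intervals of length $2^{-j}$ cover $K$. At most $\beta(h-j)+1$ free positions come after position $j$, so
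$$|E_\beta\cap K|\le2\delta\,2^{\beta(h-j)+1}\le8\delta^{1-\beta}|K|^\beta.$$

For $n>1$, let $K'$ be the projection of $K$ along the last coordinate. Let $\lambda$ be the length of the longest chord of $K$ in that direction. Fubini's theorem and the induction hypothesis give
$$|E_\beta^{\,n}\cap K|\le8\delta^{1-\beta}\lambda^\beta\,|E_\beta^{\,n-1}\cap K'|\le C\delta^{n(1-\beta)}(\lambda|K'|)^\beta.$$
The chord length is a nonnegative concave function on $K'$. The region under its graph has volume $|K|$ and contains a cone with base $K'$ and height $\lambda$. Thus $\lambda|K'|\le n|K|$, which completes the induction. ∎

### Proof of Lemma 6

Put $\mu=|W|/\delta^D$ and $I_p=\delta^{-D}|\int_W\psi_p|$. Then $I_p\le1$ and $\sum_pI_p\le\mu$. The sum to be bounded equals $\mu^{-2}\sum_pI_p^2$, which is at most one. This settles the case $m=1$.

If $m>1$, then $\mu\ge m$. Since $I_p^2\le I_p$, it suffices to prove
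$$\sum_pI_p\le C\min\{\mu^\gamma,\delta^{-(d-k)_+}\},\tag{6}$$
because the right side divided by $\mu^2$ decreases in $\mu$.

For $k=0$, inequality (6) follows from $\sum_pI_p\le\min\{\mu,M\}$.

Let $k\ge1$. Write $x=(s,y)$, where $s\in\mathbb R^k$ holds the leading coordinates. Each section $W^y=\{s:(s,y)\in W\}$ is a product of $k$ intervals.

Suppose that one of these intervals has no endpoint in the interior of the corresponding side of $A_p$. It then either contains that interior or misses it. In both cases $\int_{W^y}\psi_p(s,y)\,ds=0$, in the first case by oddness.

Hence, for almost every $y$, at most $2^k$ cells contribute. Each contributes at most $\min\{\delta^k,|W^y|\}$ in absolute value. If $k=D$, this already proves (6).

If $k<D$, there is no contribution unless $y\in E_\gamma^{D-k}$. Setting $K_t=\{y:|W^y|>t\}$, we obtain
$$\sum_pI_p\le2^k\delta^{-D}\int_{E_\gamma^{D-k}}\min\{\delta^k,|W^y|\}\,dy
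=2^k\delta^{-D}\int_0^{\delta^k}|E_\gamma^{D-k}\cap K_t|\,dt.$$

The set $W$ is convex. By the Brunn–Minkowski inequality, $y\mapsto|W^y|^{1/k}$ is concave on the projection of $W$, so each $K_t$ is convex. Also $|K_t|\le1$ and $\int_0^\infty|K_t|\,dt=|W|$. Lemma 5 and Jensen's inequality therefore give
$$\sum_pI_p\le C\delta^{-D}\,\delta^{(D-k)(1-\gamma)}\,\delta^k\min\{1,|W|\delta^{-k}\}^\gamma
=C\min\{\delta^{-(D-k)},\mu\}^\gamma.$$
Since $(D-k)\gamma=(d-k)_+$, this is (6). ∎

### Proof of Lemma 7

The function $g_0$ equals $1/4$ on $U$ and satisfies
$$0\le g_0\le\min\{\tfrac14,(\tfrac14+2\delta-\operatorname{dist}(\cdot,U))_+\},\qquad|\partial_ig_0|\le1.\tag{7}$$
On $\mathcal X$, the function $g$ is therefore supported in $[0,1/2)^D$, and its mirror copy has disjoint support. Put $H=\alpha\max_{p\ge1}|\xi_p|$. Since each $\psi_p$ attains both $1$ and $-1$,
$$f^*=\max|g|=|\xi_0|/4+H.\tag{8}$$

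*Part (a).* The process is a finite linear combination of centred Gaussian variables, and
$$\sup|\partial_if|\le|\xi_0|+CH/\delta.$$
For $z\ge2$ and $M\ge3$, a union bound gives
$$\mathbb P(H/\delta>z)\le M^{1-z^2/2}\le e^{-z^2/4}.$$
Together with the Gaussian tail of $\xi_0$, this proves Assumption 1.

*Part (b).* As $M\to\infty$, $H/\delta$ tends to $\sqrt2$ in probability. Choose $c_0\in(0,1)$ and $\delta_0$ so that, with probability at least $1-\theta/2$,
$$c_0\le|\xi_0|\le1/c_0,\qquad\delta\le H\le2\delta.$$
On this event, $f$ and its Lipschitz constant are bounded by a constant.

It remains to cover $\mathcal X_r$. We may assume $r<c_0/4$, since larger $r$ need only a constant number of cubes. If $x\in\mathcal X_r$, then $x$ or its mirror image, call it $x'$, satisfies $|g(x')|\ge f^*-r$.

Suppose that $r\ge\delta$. Since $|g|\le|\xi_0|g_0+H$, equation (8) gives $g_0(x')\ge1/4-r/c_0>0$. By (7),
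$$\operatorname{dist}(x',U)\le2\delta+r/c_0\le Cr.$$
The covering bound follows from (5).

Suppose that $r<\delta$. The covering bound is automatic for $d=D$, so let $d<D$. As $r<H$, the point $x'$ lies in some $A_p$, with
$$|\psi_p(x')|\ge1-r/H\ge1-r/\delta.$$
It is thus within distance $\delta(r/\delta)^{1/\tau}$ of one of the $2^DM$ points $z_p+s\delta/4$. This radius is at least $r$, and $D(1-1/\tau)=d$. The number of cubes required is at most $CM(\delta/r)^d\le Cr^{-d}$. ∎

### Proof of Theorem 2

Let $C_3\ge1$ be a constant chosen below. Let $\delta$ be the largest integer power of two with $\Psi_d(\delta)\ge C_3N$. By (1) and (2),
$$c\,\varepsilon_d(N)\le\delta\le N^{-1/(3D+2)}.$$
Thus $M\to\infty$ as $N\to\infty$, uniformly in $v$, and $\log M\le C\log N$. We use the prior (3).

*Reduction to choosing an index.* Draw $\hat x$ from the recommendation $\pi_N$. Let $\hat p$ be the index of a cell of $U$ that contains $\hat x$ or its mirror image. If there is no such cell, let $\hat p=1$. By (8),
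$$f^*-f(\hat x)\ge\alpha\Big(\max_{p\ge1}|\xi_p|-|\xi_{\hat p}|\Big).\tag{9}$$

Put $\lambda=\log(8/\theta)$, and define $t_1<t_2$ by
$$\mathbb P(|\xi_1|>t_1)=2\lambda/M,\qquad\mathbb P(|\xi_1|>t_2)=\lambda/M.$$
Then $t_2\le\sqrt{2\log M}$. The hazard rate of $|\xi_1|$ at $t$ is at most $t+1$, so $\log2\le(t_2-t_1)(t_2+1)$. It follows that
$$\Delta:=\alpha(t_2-t_1)\ge c\,\delta/\log M.$$
Also,
$$\mathbb P\Big(\max_{p\ge1}|\xi_p|\le t_2\Big)\le e^{-\lambda}=\theta/8.\tag{10}$$

*Information about one coefficient.* The coefficient of $\xi_p$ in $\bar f(W)$ is
$$w_p(W)=\alpha\big(\bar\psi_p(W)-\bar\psi_p(\mathbf 1-W)\big).$$
The reflected window $\mathbf 1-W$ is also admissible. Lemma 6 gives
$$\sum_pw_p(W)^2\le C\alpha^2G_d/m^2.\tag{11}$$

Let $P$ be the joint law of the observed history and $\hat p$. Let $P_p$ be that law conditional on $|\xi_p|>t_1$. Equivalently, $P_p$ arises by replacing $\xi_p$ with an independent standard normal variable $\zeta$ conditioned on $|\zeta|>t_1$.

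For fixed coefficients, this replacement shifts the mean reward of $W$ by $(\zeta-\xi_p)w_p(W)$. Joint convexity and the chain rule for relative entropy give
$$\mathrm{KL}(P\|P_p)\le\frac1{2\sigma^2}\,\mathbb E\Big[(\xi_p-\zeta)^2\sum_{t=1}^Nw_p(W_t)^2\Big].\tag{12}$$
For every $p$, the expectation is under the original experiment, with $\zeta$ independent of it.

We have $\mathbb E\zeta^2\le1+t_1(t_1+1)$, and hence $\mathbb E\max_p(\xi_p-\zeta)^2\le C\log M$. Summing (12) and applying (11) to each window yields
$$\frac1M\sum_p\mathrm{KL}(P\|P_p)\le\frac{CN\delta^2G_d}{Mm^2}\le\frac{CN}{\Psi_d(\delta)}\le\frac C{C_3}.\tag{13}$$
The constant $C$ here does not depend on $C_3$.

*Conclusion.* By Pinsker's and Jensen's inequalities,
$$\mathbb P(|\xi_{\hat p}|>t_1)=\frac{2\lambda}M\sum_pP_p(\hat p=p)\le2\lambda\Big(\frac1M+\sqrt{\frac C{C_3}}\Big).$$
Choose $C_3$, and then $N_0$, so that this is at most $\theta/8$. Together with (9) and (10), it gives
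$$\mathbb P\big(f^*-f(\hat x)<\Delta\big)\le\theta/4.$$

On the event $R_N<\Delta/2$, Markov's inequality shows that $f^*-f(\hat x)<\Delta$ with conditional probability at least $1/2$. Therefore $\mathbb P(R_N<\Delta/2)\le\theta/2$. Since $\Delta\ge c\,\varepsilon_d(N)/\log N$, Lemma 7 completes the proof for windows.

Finally, every probability measure $\pi$ satisfies
$$\sum_p\Big(\int\psi_p\,d\pi\Big)^2\le\Big(\int\sum_p|\psi_p|\,d\pi\Big)^2\le1.$$
So (11) holds for such queries with $m=G_d=1$, which proves the last assertion. ∎

### Proof of Theorem 3

For the upper bound, run a single phase with all cells active. Its windows do not depend on the rewards, and Lemma 4 applies with $d=D$. With $N'$ as in the proof of Theorem 1, the case $N'<1$ is again trivial. Otherwise use the smallest dyadic $\delta$ with $\Psi_D(\delta)\le N'$. By (4), the cell with the largest estimate has regret at most $C\delta\le C\varepsilon_D(N')$, with probability at least $1-\theta$.

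For the lower bound, choose $\delta$ as in the proof of Theorem 2, with $\Psi_D$ in place of $\Psi_d$. Build the plateau for dimension $d$ with one change. In each factor, fix the digits at the non-free positions $i\ge4$ to independent uniform bits instead of zero.

The number $M$ and the covering bound (5) are unchanged, so Lemma 7 holds for every outcome $U$. Each cell of $[0,1/8]^D$ belongs to $U$ with probability $(8\delta)^DM$.

The plateau for dimension $D$ is the whole of $[0,1/8]^D$. The proof of Lemma 6 uses only the support, boundedness and oddness of the bumps. Applying it to that plateau gives, for each fixed admissible window,
$$\mathbb E_U\sum_{p:A_p\subset U}w_p(W)^2\le CM\delta^D\alpha^2G_D/m^2.$$

The windows are independent of $U$. There is therefore a fixed outcome $U$ for which
$$\mathbb E\sum_{t=1}^N\sum_pw_p(W_t)^2\le CNM\delta^D\alpha^2G_D/m^2.$$
The windows are also independent of the coefficients, so (12) yields (13) with $\Psi_D$ in place of $\Psi_d$.

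The rest of the proof of Theorem 2 applies unchanged. Averaging over the prior gives a fixed $f\in\mathcal F(d,L)$ with the stated property. ∎

### Proof of Corollary 1

By Theorems 1–3, the adaptive and non-adaptive rates are $\varepsilon_d(N)$ and $\varepsilon_D(N)$, up to logarithmic factors.

For (a), put $\delta=N^{-1/(d+2)}$. Since $1\le G_d\le m$,
$$Nm\le\Psi_d(\delta)\le Nm^2.$$
The function $\Psi_d$ is a maximum of powers of $1/\delta$ with exponents between $2$ and $3D+2$. Hence $\varepsilon_d(N)/\delta$ is bounded by a power of $\log N$ exactly when $m=\max\{1,vN^{D/(d+2)}\}$ is.

For (b), note that $(d-k)_+\le\gamma D$. This gives
$$d+2\le d+2+(2-\gamma)D\le2D+2+\min\{d,k\}.$$
For fixed $v>0$, the third term of (1) therefore determines the rate. Taking $d=D$ gives the non-adaptive exponent. ∎
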